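# On the stability of the phase retrieval problem in the Paley–Wiener class up to zero-flipping

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Akutowicz, Walther and Hofstetter, the functions of the Paley–Wiener class $PW_L$ with the same modulus as $f$ are obtained from $f$ by zero-flipping. We ask whether this theorem is stable: if $|g|$ is close to $|f|$ in $L^2$, how close is $g$ to a flipped copy of $f$? We determine all $f$ for which a Lipschitz estimate holds. They are those whose zeros, once flipped to the upper half-plane, are simple, stay away from the real line, and generate with one more point an unconditional basis of exponentials in $L^2(-L,L)$. We also characterize the points of continuity of the solution set and, under a mild decay assumption, its points of Hölder continuity. Finally we obtain sharp exponents, such as $2/3$ for the cardinal sine.

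## 1. Introduction

In a phase retrieval problem one has to reconstruct a function from its modulus and some structural information. A basic instance, met in optics, crystallography and astronomy, is that of a function whose Fourier transform is supported in a known compact set. The first mathematical works described the set of all solutions, while recent ones concentrate on stability. For measurements given by a frame, no uniform Lipschitz estimate can hold in infinite dimension [3, 6]. One therefore asks at which functions an estimate holds, and what governs it [2, 11]. The survey [10] gives an account of both aspects.

Let us recall the classical result. For $f$ in the Paley–Wiener class $PW_L$, put $f^*(z)=\overline{f(\bar z)}$ and
$$S(f)=\{h\in PW_L:\ |h|=|f|\text{ on }\mathbb R\}.$$
If $h\in S(f)$, the entire functions $hh^*$ and $ff^*$ coincide. Akutowicz [1], Walther [22] and Hofstetter [12] deduced that $h$ is obtained from $f$ by replacing some zeros by their conjugates and multiplying by a factor $ce^{itx}$. This is *zero-flipping*. In general $S(f)$ contains uncountably many non-proportional functions.

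Jaming, Kellay and Perez [15] asked how zero-flipping affects inequalities of the form
$$\inf_{|c|=1}\|f-cg\|_2\le C\big\||f|-|g|\big\|_2+\text{error}.$$
They showed that a single flip can make the left-hand side large, and they estimated the effect of misplacing one flipped zero. The functions compared in [15] all have exactly the same modulus.

Since the data cannot detect a flip, the most one can hope for with noisy data is that the classical theorem itself be stable. This is the question studied here. We ask for which $f$ one has
$$\inf_{h\in S(f)}\|g-h\|_2\le C\big\||f|-|g|\big\|_2\qquad\text{for all }g\in PW_L,\tag{1.1}$$
with no error term and no assumption on $g$, and what replaces (1.1) when it fails.

Our main result, Theorem 3.11, describes all such $f$. Let $\Lambda_f$ be the sequence of zeros of $ff^*$ in the upper half-plane. Then *(1.1) holds if and only if the zeros of $ff^*$ are simple and stay away from $\mathbb R$, and $\Lambda_f$, with one point added, generates an unconditional basis of exponentials in $L^2(-L,L)$.* Equivalently, $\pm L\in\operatorname{supp}\widehat f$, the sequence $\Lambda_f$ satisfies Carleson's condition, and $(1+x^2)|f|^2$ is a Muckenhoupt $A_2$ weight. These conditions depend only on the data $|f|$, and they hold on a dense subset of $PW_L$.

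We also treat weaker rates. If $|x|^sf\in L^2$ for some $s>0$, a Hölder version of (1.1) holds exactly when $ff^*$ satisfies a Łojasiewicz inequality (Theorem 3.6). Theorem 3.9 gives sharp exponents, and has two notable consequences.

* A function determined by its modulus up to a constant never satisfies (1.1). The best exponent for such a function is $2/3$, and it is attained by $\sin(Lx)/x$.
* If $\widehat f$ behaves like a power $\alpha$ of the distance to the two ends of the band, then generically (1.1) holds for $\alpha<1/2$, while the exact exponent is $2/(2\alpha+1)$ for $\alpha>1/2$.

Apart from [15], the closest earlier work concerns spectral factorization, which selects one element of $S(f)$. Ephremidze, Shargorodsky and Spitkovsky [7] estimate the distance between two outer functions, but their bounds involve the distance between the *logarithms* of the moduli. Steinerberger [20] and Xia and Xu [23] obtain stability of Fourier phase retrieval with additional a priori information. Barnett, Epstein, Greengard and Magland [4] observed in a discrete model that soft edges worsen the conditioning. For problems with a unique solution, Führ and Getter [8] bound the local stability constant by a Cheeger constant, from both sides in the real case and from below in the complex case. Bertolini, de Dios Pont, Pineau, Ramos and Taylor [5] prove Lipschitz stability in $L^2$ for the Gabor transform at a dense set of points. We know of no earlier estimate, for noisy data, of the distance to the whole set $S(f)$.

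Two ideas drive the proofs. First, Jensen's formula for $gg^*/ff^*$ controls both the places where $|g|$ is too small and the zeros of $g$ which correspond to no zero of $f$. This removes the logarithmic hypothesis of [7]. Second, after linearization, flipping a zero becomes changing a sign in an expansion, so that stability for all flips forces unconditionality.

Section 2 collects the notation and the known results that we use. Section 3 contains the statements and their proofs.

## 2. Preliminaries

We set $\widehat f(\xi)=(2\pi)^{-1/2}\int f(x)e^{-ix\xi}\,dx$, and $PW_L$ consists of the $f\in L^2(\mathbb R)$ with $\operatorname{supp}\widehat f\subset[-L,L]$. We write $z=x+iy$, $e_t(z)=e^{itz}$ and $\operatorname{sgn}z=z/|z|$. A nonzero $f\in PW_L$ is entire, has $O(T)$ zeros in the disc $|z|\le T$, and satisfies
$$|f(z)|\le\sqrt{L/\pi}\;e^{L|y|}\|f\|_2.\tag{2.1}$$

For Hardy spaces, interpolating sequences and weights we refer to [9]. Let $H^2$ be the Hardy space of the upper half-plane $\mathbb C_+$. A function $f\in L^2$ lies in $PW_L$ if and only if $e_Lf$ and $e_L\bar f$ lie in $H^2$. For $a\in\mathbb C_+$ let $b_a(z)=(z-a)/(z-\bar a)$, and let $\rho(z,a)=|b_a(z)|$ be the pseudo-hyperbolic metric, with $\rho(z,\emptyset)=1$. We denote by $B_X$ a Blaschke product with zero sequence $X$.

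The harmonic measure at $z$ is $P_z$, and $P_z[\phi]=\int\phi\,dP_z$. If $H$ is holomorphic and $\operatorname{Re}H\ge0$, then $|H|^{1/2}\le\sqrt2\operatorname{Re}\sqrt H$. This gives the Kolmogorov–Smirnov inequality
$$P_z\big[|H|^{1/2}\big]\le\sqrt2\,|H(z)|^{1/2}.\tag{2.2}$$

The map $b_i$ identifies $\mathbb C_+$ with the unit disc, $\mathbb R\cup\{\infty\}$ with the circle $\mathbb T$, and $dm=dP_i=dx/(\pi(1+x^2))$ with normalized arc length. *Arcs, maximal functions and weights are always taken on $\mathbb T$.* Arcs are open, and $\mathbb T$ counts as an arc. We write $\langle\phi\rangle_I$ for the $m$-average on $I$, and $M$ for the Hardy–Littlewood maximal operator.

For $a$ in the disc let $I_a=\{\zeta\in\mathbb T:|\zeta-a|<2(1-|a|)\}$. Every arc is of this form. The usual estimates of the Poisson kernel give, for $\phi\ge0$,
$$1-\rho(z,a)^2\le CP_z(I_a)\quad\text{for all }z,a,\tag{2.3}$$
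$$c\,\langle\phi\rangle_{I_a}\le P_z[\phi]\le C\inf_{I_a}M\phi\quad\text{if }\rho(z,a)\le\tfrac12.\tag{2.4}$$

A family of arcs $(I_j)$ is a *Carleson family* if $\sum_{I_j\subset I}m(I_j)\le\kappa\,m(I)$ for some $\kappa$ and all arcs $I$. A sequence $\Lambda$ is *interpolating* if $\inf_{\lambda}\prod_{\nu\ne\lambda}\rho(\lambda,\nu)>0$. In that case $\Lambda$ is $\rho$-separated, $(I_\lambda)_{\lambda\in\Lambda}$ is a Carleson family, and
$$|B_\Lambda(z)|\ge c\,\rho(z,\Lambda).\tag{2.5}$$

Let $w$ be a weight and $d\mu=w\,dm$. We have $w\in A_p$ if $\sup_I\langle w\rangle_I\langle w^{-1/(p-1)}\rangle_I^{p-1}<\infty$, and then $M$ is bounded on $L^p(\mu)$. The class $A_2$ is conformally invariant, so it coincides with the usual class $A_2$ of the line. If $w\in A_\infty=\bigcup_pA_p$, the reverse Hölder inequality gives
$$\int_IM(w\mathbf 1_I)\,dm\le C\mu(I).\tag{2.6}$$
Following [16], we write $w\in A_{p,1}$ if
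$$m(E)/m(I)\le C\big(\mu(E)/\mu(I)\big)^{1/p}\quad\text{for all arcs $I$ and all measurable }E\subset I.$$
One has $A_p\subset A_{p,1}\subset A_\infty$. For any weight, the maximal operator $M_\mu$ formed with $\mu$-averages is of weak type $(1,1)$ for $\mu$ and is bounded on $L^s(\mu)$ for $s>1$.

We use three deeper results. For a bounded function $\psi$ on $\mathbb T$ put $\sigma(\psi,I)=\inf_{c\in\mathbb C}\langle|\psi-c|^{1/2}\rangle_I^2$.

**Theorem A** (Lerner [17], in the form given in [14]). *There are $c\in\mathbb C$ and a Carleson family $(I_j)$ such that $|\psi-c|\le C\sum_j\sigma(\psi,I_j)\mathbf 1_{I_j}$ almost everywhere. The constants $C$ and $\kappa$ are absolute.*

The cited formula concerns real functions and their local oscillations, which are at most $C\sigma$ by Chebyshev's inequality. One applies it to $\operatorname{Re}\psi$ and $\operatorname{Im}\psi$.

**Theorem B** (Young [24]). *If a system of complex exponentials is complete and minimal in $L^2(-L,L)$, then its biorthogonal system is complete.*

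**Theorem C** (Pavlov [19], see also [13]). *Let $\inf_{\gamma\in\Gamma}\operatorname{Im}\gamma>0$. The system $(e^{i\gamma\xi})_{\gamma\in\Gamma}$ is an unconditional basis of $L^2(-L,L)$ if and only if $\Gamma$ is interpolating and is the zero sequence of an entire function $\Phi$ of exponential type, with indicator $L|\sin\vartheta|$, such that $|\Phi|^2\in A_2$.*

The letters $C$ and $c$ in estimates denote positive constants whose value may vary. They may depend on $f$, but never on $g$ or $\varepsilon$.

## 3. Results

Throughout, $f\in PW_L$ is nonzero, and by homogeneity we assume that $\|f\|_2=1$. We put
$$F=ff^*,\qquad G=gg^*,\qquad w=\pi(1+x^2)|f|^2,\qquad d\mu=|f|^2dx=w\,dm.$$
With $d_H$ the Hausdorff distance in $L^2$, we define
$$\omega_f(\varepsilon)=\sup_g\operatorname{dist}(g,S(f)),\qquad\Omega_f(\varepsilon)=\sup_gd_H(S(f),S(g)),$$
where $g$ ranges over the functions of $PW_L$ with $\||f|-|g|\|_2\le\varepsilon$. Clearly $\varepsilon\le\omega_f(\varepsilon)\le\Omega_f(\varepsilon)\le2+\varepsilon$. We will bound $\Omega_f$ from above and $\omega_f$ from below.

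### 3.1. The set $S(f)$

We first recall the classical theorem in terms of inner functions, as in [1].

**Lemma 3.1.** *Let $W\ge0$ be a nonzero integrable function with $\operatorname{supp}\widehat W\subset[-2L,2L]$. Write $e_{2L}W=\Theta O^2$, with $\Theta$ inner, $O\in H^2$ outer and $O(i)>0$. The functions $h\in PW_L$ with $|h|^2=W$ are the functions $e_{-L}JO$, where $J$ is an inner divisor of $\Theta$.*

*Proof.* The factorization exists because $e_{2L}W\in H^1$. The conditions $e_Lh\in H^2$ and $|h|^2=W$ mean that $e_Lh=JO$ with $J$ inner. Then $e_L\bar h=e_{2L}W/(e_Lh)=(\Theta/J)O$, which lies in $H^2$ exactly when $J$ divides $\Theta$. ∎

For $W=F$ we write $\Theta_f$, $O_f$ and $f^+=e_{-L}O_f$. Thus $f^+$ has no zero in $\mathbb C_+$, and
$$F=\Theta_f(f^+)^2,\qquad(f^+)^*=\Theta_ff^+,\qquad S(f)=\{Jf^+:J\text{ divides }\Theta_f\}.$$
As $F$ is entire, $\Theta_f=e_\tau B_{\Lambda_f}$ up to a constant, where $\Lambda_f$ is counted with multiplicity. The shortest interval containing $\operatorname{supp}\widehat f$ has length $2L-\tau$. We say that $f$ has *full band* if $\tau=0$.

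Every $h\in S(f)$ satisfies $|h|\le|f^+|$ on $\mathbb C_+$. Hence, by (2.1),
$$\operatorname{dist}(g,S(f))\ge\sqrt{\pi/L}\;e^{-Ly}\big(|g(z)|-|f^+(z)|\big),\qquad z\in\mathbb C_+.\tag{3.1}$$

**Theorem 3.2.** *As $\varepsilon\to0$, one always has $\omega_f(\varepsilon)\to0$. One has $\Omega_f(\varepsilon)\to0$ if and only if $f$ has full band.*

**Remark 3.3.** The first assertion is the usual compactness argument, see [3].

*Proof of Theorem 3.2.* Let $|g_j|\to|f|$ in $L^2$. A subsequence of $(g_j)$ converges weakly, hence locally uniformly, to some $h\in S(f)$. The norms converge, so the convergence is strong. Thus $S(f)$ is compact and $\omega_f(\varepsilon)\to0$.

Suppose that $f$ has full band. By Hurwitz's theorem, every limit point of $(g_j^+)$ is an element of $S(f)$ with no zero in $\mathbb C_+$, and it is positive at $i$. As $\Theta_f$ is a Blaschke product, $g_j^+\to f^+$. Moreover $g_jg_j^*\to F$ locally uniformly, so each finite $X\subset\Lambda_f$ is a limit of finite subsequences of $\Lambda_{g_j}$. Hence $\operatorname{dist}(B_Xf^+,S(g_j))\to0$. The unimodular multiples of these functions $B_Xf^+$ are dense in the compact set $S(f)$. It follows that $\Omega_f(\varepsilon)\to0$.

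Suppose now that $t=\tau/2>0$. After a modulation, which does not change $S(f)$, we have $f\in PW_{L-t}$. Consider the classical functions
$$\varphi_j(z)=\frac{\cos\big(t\sqrt{z^2-j^2}\big)}{\cosh(tj)}.$$
They have type $t$ and only real zeros, they are bounded by $1$ on $\mathbb R$, and they tend to $1$ pointwise. Also $e_t\varphi_j$ is outer. So $g_j=\varphi_jf\to f$ in $PW_L$, while $g_j^+(i)=e^{-t}\varphi_j(i)f^+(i)\to e^{-t}f^+(i)$. By (3.1) with the roles exchanged, $\operatorname{dist}(f^+,S(g_j))$ does not tend to $0$. ∎

Three simple features of $f$ limit the rate of convergence.

**Lemma 3.4.** *For small $\varepsilon$ we have $\omega_f(\varepsilon)\ge c\,\varepsilon^\theta$ in each of the following cases:*

1. *$F$ has a non-real zero of multiplicity $n\ge2$, and $\theta=1/n$;*
2. *$f$ has a real zero of multiplicity $n\ge1$, and $\theta=2/(2n+1)$;*
3. *$|f(x)|\le C(1+|x|)^{-1-\alpha}$ with $\alpha>1/2$, and $\theta=2/(2\alpha+1)$.*

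*Proof.* For small $t>0$ we construct $g_t\in PW_L$ with $\||g_t|-|f|\|_2\le Ct^{1/\theta}$ and $\operatorname{dist}(g_t,S(f))\ge ct$.

*Case 1.* Let $\lambda\in\mathbb C_+$ be the multiple zero, and put
$$g_t=b_{\lambda+t}\,\big(1-t^n(z-\bar\lambda)^{-n}\big)f^+.$$
The middle factor vanishes at $\bar\lambda+t$, so $g_t\in PW_L$. Clearly $\||g_t|-|f|\|_2\le Ct^n$. Let $h_t\in S(f)$ be nearest to $g_t$. Then $h_t\to b_\lambda f^+$, so $h_t$ has a zero tending to $\lambda$. This is a zero of $F$, so it equals $\lambda$ for small $t$. Therefore $\|g_t-h_t\|_2\ge c|g_t(\lambda)|\ge ct$.

*Case 2.* We may translate the zero to the origin. Let $q_1,\dots,q_n$ be the roots of $q^{2n}=-1$ in the lower half-plane, and let $g_t=f^+\prod_j(1-tq_j/z)$. Since $|f(x)|\le C|x|^n$,
$$\big\||g_t|-|f|\big\|_2^2\le C\int_{\mathbb R}\Big(\sqrt{x^{2n}+t^{2n}}-|x|^n\Big)^2dx=Ct^{2n+1}.$$
As $|g_t(i)|\ge(1+ct)f^+(i)$, we conclude by (3.1).

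*Case 3.* Let $g_t$ be the orthogonal projection of $e_{-t}f^+$ on $PW_L$, and fix an integer $N>\alpha+1/2$. The functions $f^+$ and $(1-e_t)^Nf^+$ have the same Fourier transform on $(-L,-L+t)$. Hence
$$\|e_{-t}f^+-g_t\|_2=\|\widehat{f^+}\|_{L^2(-L,-L+t)}\le\|(1-e_t)^Nf\|_2\le Ct^{\alpha+1/2}.$$
It follows that $|g_t(i)|\ge e^tf^+(i)-Ct^{\alpha+1/2}$, and (3.1) applies again. ∎

### 3.2. Comparison of $S(f)$ and $S(g)$ at one point

Let $f$ have full band and let $g\in PW_L$ be nonzero. A *matching* is an injection $\lambda\mapsto\lambda'$ of a subsequence $\Lambda_0$ of $\Lambda_f$ into $\Lambda_g$, multiplicities being counted. We put $\rho_\lambda=\rho(\lambda,\lambda')$ for $\lambda\in\Lambda_0$, and $\rho_\lambda=1$ for the other $\lambda\in\Lambda_f$. We write $X'$ for the image of $X\subset\Lambda_0$, and factor
$$\Theta_f=B_{\Lambda_0}R_f,\qquad\Theta_g=B_{\Lambda_0'}R_g.$$
Nothing is assumed about the inner function $R_g$.

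We call $h\in S(f)$ and $k\in S(g)$ *partners* if
$$h=B_XJ_1f^+,\qquad k=B_{X'}J_2g^+,$$
where $X\subset\Lambda_0$, $J_1$ divides $R_f$ and $J_2$ divides $R_g$. Their *relative phase* is $\psi=\operatorname{sgn}(k/h)$. Every element of either set has a partner, and $|k-ch|\le||g|-|f||+|f||\psi-c|$ on $\mathbb R$. Therefore
$$d_H(S(f),S(g))\le\big\||f|-|g|\big\|_2+\sup_\psi\inf_{|c|=1}\|\psi-c\|_{L^2(\mu)},\tag{3.2}$$
the supremum being over all relative phases. For a unimodular function $\psi$ let
$$\operatorname{osc}_z\psi=\inf_{|c|=1}P_z\big[|\psi-c|^{1/2}\big]^2.$$

All our upper bounds come from the next lemma. Its right-hand side involves neither $\log^-|g/f|$ nor $R_g$.

**Lemma 3.5.** *Let $0<r\le1$. Assume that $\rho(z,\Lambda_f)\ge r$ and that $\rho_\lambda\le r/2$ on $\Lambda_0$. Then every relative phase $\psi$ satisfies*
$$\operatorname{osc}_z\psi\le C(r)\bigg(\Big|\frac{G(z)}{F(z)}-1\Big|+P_z\Big[\log^+\Big|\frac gf\Big|\Big]+\sum_{\lambda\in\Lambda_f}\rho_\lambda\big(1-\rho(z,\lambda)^2\big)\bigg).\tag{3.3}$$

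*Proof.* Call $\mathcal E$ the sum in parentheses. Since $\operatorname{osc}_z\psi\le2$, we may assume that $|G(z)/F(z)-1|\le1/2$. We map $\mathbb C_+$ onto the disc so that $z$ goes to $0$. The function $u=g^+/f^+$ is outer, $|u|=|g/f|$ on the boundary, and $G/F=u^2\Theta_g/\Theta_f$. Taking the logarithm of the modulus at $0$, we get
$$\log\frac1{|R_g(0)|}+2P_0[\log^-|u|]=2P_0[\log^+|u|]+\log\frac1{|R_f(0)|}+\sum_{\lambda\in\Lambda_0}\log\frac{|\lambda'|}{|\lambda|}-\log\Big|\frac{G}{F}(0)\Big|.$$
Here $|\lambda|\ge r$ on $\Lambda_f$. On $\Lambda_0$ we have $|\lambda'|\ge r/2$ and $|\lambda-\lambda'|\le2\rho_\lambda(1-|\lambda|^2)$. Also $R_f$ is the Blaschke product of the unmatched zeros. So the right-hand side is at most $C(r)\mathcal E$. Both terms on the left are nonnegative, whence
$$P_0\big[|\log|u||\big]+\big(1-|R_f(0)|\big)+\big(1-|R_g(0)|\big)+\sum_{\lambda\in\Lambda_0}|\lambda-\lambda'|\le C(r)\mathcal E.\tag{3.4}$$

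Now $\psi=\operatorname{sgn}u\cdot\bar J_1\cdot J_2\cdot B_{X'}/B_X$. The quantity $\operatorname{osc}_0^{1/2}$ is subadditive on products and invariant under conjugation. So it suffices to treat each factor.

Write $\log u=i\gamma+H_+-H_-$, where $\gamma\in\mathbb R$ and $H_\pm$ are the Herglotz integrals of $\log^\pm|u|$. Then $|\operatorname{sgn}u-e^{i\gamma}|\le|H_+|+|H_-|$, and (2.2) gives $\operatorname{osc}_0(\operatorname{sgn}u)\le CP_0[|\log|u||]$.

If $J$ is inner and $c=\operatorname{sgn}J(0)$, then (2.2) applied to $1-\bar cJ$ gives $\operatorname{osc}_0J\le2(1-|J(0)|)$. Moreover $|J_1(0)|\ge|R_f(0)|$ and $|J_2(0)|\ge|R_g(0)|$.

Finally let $X$ be finite. On the circle, $B_{X'}/B_X$ is a constant multiple of $e^{-2i\operatorname{Im}\ell}$, where
$$\ell(\zeta)=\sum_{\lambda\in X}\log\frac{1-\overline{\lambda'}\zeta}{1-\bar\lambda\zeta}=\zeta\sum_{\lambda\in X}\overline{(\lambda-\lambda')}\int_0^1\frac{dt}{1-\overline{\lambda_t}\zeta},\qquad\lambda_t=\lambda+t(\lambda'-\lambda).$$
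Each integral has positive real part and equals $1$ at $0$. Split the real and imaginary parts of the coefficients according to their signs. This gives $\ell/\zeta=\sum_{j=0}^3i^jH_j$, with $\operatorname{Re}H_j\ge0$ and $0\le H_j(0)\le\sum_X|\lambda-\lambda'|$. By (2.2),
$$\operatorname{osc}_0(B_{X'}/B_X)\le C\sum_{\lambda\in X}|\lambda-\lambda'|.$$
This extends to infinite $X$, because partial Blaschke products converge in $L^2(\mathbb T)$. The lemma now follows from (3.4). ∎

### 3.3. Hölder stability between $S(f)$ and $S(g)$

Let $\delta(z)=\min\big(1,\operatorname{dist}(z,F^{-1}(0))\big)$.

**Theorem 3.6.** *Consider the following properties:*

(i) *$\Omega_f(\varepsilon)=O(\varepsilon^\theta)$ as $\varepsilon\to0$, for some $\theta>0$;*

(ii) *$\omega_f(\varepsilon)=O(\varepsilon^\theta)$ as $\varepsilon\to0$, for some $\theta>0$;*

(iii) *there are $c>0$ and $N\ge1$ such that*
$$|F(z)|\ge c\,e^{2L|y|}\Big(\frac{\delta(z)}{1+|z|}\Big)^N,\qquad z\in\mathbb C.\tag{3.5}$$

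*Then* (i) ⇒ (ii) ⇒ (iii), *and* (iii) *implies that $f$ has full band. If $|x|^sf\in L^2$ for some $s>0$, the three properties are equivalent.*

**Remark 3.7.** Step 2 below flips a point which is not a zero. Up to a constant and a modulation, this is the operation studied in [15].

*Proof of Theorem 3.6.* The first implication is trivial. Assume (ii). Necessarily $\theta\le1$.

*Step 1. A lower bound for $O_f$.* Let $K(z)=\sin(L(z+i))/(z+i)$. Then $K\in PW_L$ and $|K(x)|\asymp(1+|x|)^{-1}$. By Lemma 3.1 there is $g=g^+\in PW_L$ with $|g|^2=|f|^2+\varepsilon^2|K|^2$, and $\||g|-|f|\|_2\le C\varepsilon$. By (3.1), for $\varepsilon\le1$,
$$\frac{\log2}2\,m\big(|f|<\varepsilon|K|\big)\le\int\log\Big|\frac gf\Big|\,dm=\log\frac{g^+(i)}{f^+(i)}\le C\varepsilon^\theta.$$
Thus $|K/f|^{\theta/2}\in L^1(m)$. Since also $|K|^{-\theta/2}\in L^1(m)$, we obtain $|f|^{-\theta/4}\in L^1(m)$. Jensen's inequality then gives
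$$|O_f(z)|^{-\theta/4}\le P_z\big[|f|^{-\theta/4}\big]\le C(1+|z|^2)/y.\tag{3.6}$$

*Step 2. A lower bound for $\Theta_f$.* Let $\delta=\delta(a)>0$ and $\operatorname{Im}a\ge\delta/3$. Put $t=\Theta_f(a)$ and
$$g=b_a(1-\bar t\,\Theta_f)f^+.$$
Both $e_Lg$ and $e_L\bar g=O_f(\Theta_f-t)/b_a$ lie in $H^2$, so $g\in PW_L$. Moreover $\|g-b_af^+\|_2=|t|$. By (ii), there is a divisor $J$ of $\Theta_f$ with $\|(J-b_a)O_f\|_2\le C|t|^\theta$. The pointwise estimate in $H^2$ yields
$$|J(z)-b_a(z)|\le C|t|^\theta y^{-1/2}|O_f(z)|^{-1}.$$
In the disc $|z-a|\le\delta/4$ the function $b_a$ has a zero and $J$ has none. By Rouché's theorem, some point $z$ of its boundary satisfies
$$|J(z)-b_a(z)|\ge|b_a(z)|\ge c\,\delta/(1+|a|).$$
At this point $y\ge\delta/12$. With (3.6), we see that $|t|$ and $|O_f(a)|$ are bounded below by a constant times a fixed power of $\delta/(1+|a|)$. Since $e_{2L}F=\Theta_fO_f^2$, this is (3.5) at $a$.

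If $0\le\operatorname{Im}a<\delta/3$, the above applies to $a_1=a+i\delta/2$, because $\delta/2\le\delta(a_1)\le3\delta/2$. Let $C_0$ bound $|F|$ on $|y|\le2$. Harnack's inequality for $\log(C_0/|F|)$ in the disc $|z-a|<\delta$ gives $|F(a)|\ge C_0^{-2}|F(a_1)|^3$. The lower half-plane follows by symmetry, and (iii) is proved.

*Step 3. The distant zeros.* From now on assume (iii), and let $T$ be large. The unit discs centred at the zeros of $F$ in $|z|\le2T$ have total area $O(T)$. So some $z$ with $|z-iT|\le T/2$ has $\delta(z)=1$. As $O_f$ is bounded, (3.5) gives $|\Theta_f(z)|\ge cT^{-N}$. On the other hand,
$$\log\frac1{|\Theta_f(z)|}\ge\tau y+\sum_{\lambda\in\Lambda_f}\frac{2y\operatorname{Im}\lambda}{|z-\bar\lambda|^2}.$$
Hence $\tau=0$, and
$$\sum_{\lambda\in\Lambda_f,\ |\lambda|>T}\frac{\operatorname{Im}\lambda}{|\lambda|^2}\le C\,\frac{\log T}T.\tag{3.7}$$

*Step 4. The matching.* Let $\||f|-|g|\|_2\le\varepsilon=T^{-6N}$. The function $G-F$ has spectrum in $[-2L,2L]$ and $L^1$ norm at most $3\varepsilon$. So
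$$|G(z)-F(z)|\le CT^{-6N}e^{2L|y|}.\tag{3.8}$$
By the bound on the number of zeros, each component of $\{\delta<T^{-4}\}$ which meets $\{|z|\le T\}$ has diameter at most $CT^{-3}$. On its boundary, $|F|\ge cT^{-5N}e^{2L|y|}>|G-F|$. Thus it contains as many zeros of $G$ as of $F$. This gives a matching with
$$\Lambda_0=\{\lambda\in\Lambda_f:\ |\lambda|\le T,\ \operatorname{Im}\lambda\ge T^{-2}\},\qquad\rho_\lambda\le C/T\ \text{ on }\Lambda_0.$$

*Step 5. Conclusion.* We apply Lemma 3.5 at a fixed point $z_0\in\mathbb C_+\setminus\Lambda_f$, for which $P_{z_0}\asymp m$. By (3.8), the first term of (3.3) is $O(\varepsilon)$. In the third term, $1-\rho(z_0,\lambda)^2\le C\operatorname{Im}\lambda/(1+|\lambda|^2)$. The Blaschke condition, the bound on the number of zeros and (3.7) show that this term is $O(T^{-1}\log T)$.

For the second term let $E=\{x\in[-T,T]:\delta(x)\ge T^{-2}\}$. On $E$ we have $|G/F-1|\le C/T$, and $m(\mathbb R\setminus E)\le C/T$. On the whole line,
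$$\log^+|g/f|\le C+N\log\frac{1+|x|}{\delta(x)}.$$
The right-hand side lies in $L^2(m)$. Indeed, a zero $\lambda$ of $F$ contributes at most $C/(1+|\lambda|^2)$ to $\int\log^2\delta\,dm$, and these numbers are summable. By the Cauchy–Schwarz inequality, the second term is $O(T^{-1/2})$.

So for each relative phase $\psi$ there is a unimodular $c$ with $\int|\psi-c|^2dm\le CT^{-1/4}$. Assume now that $|x|^sf\in L^2$, and split the line at $|x|=T^{1/16}$. As $f$ is bounded,
$$\int|\psi-c|^2d\mu\le CT^{-1/8}+CT^{-s/8}.$$
Together with (3.2), this proves (i). ∎

### 3.4. Sharp exponents

To obtain the exact rate we use Lemma 3.5 at all points, and assemble the resulting estimates by a standard weighted argument.

**Lemma 3.8.** *Let $w\in A_\infty$, let $(I_j)$ be a Carleson family, $a_j\ge0$ and $1<s<\infty$. Then*
$$\int\Big(\sum_ja_j\mathbf 1_{I_j}\Big)^sd\mu\le C\sum_ja_j^s\,\mu(I_j)\le C\int\sup_j\big(a_j^s\mathbf 1_{I_j}\big)\,d\mu.\tag{3.9}$$
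*Consequently, if $|\psi|=1$ and $\sigma(\psi,I)\le\inf_IW$ for all arcs $I$, then $\inf_{|c|=1}\|\psi-c\|_{L^2(\mu)}\le C\|W\|_{L^2(\mu)}$.*

*Proof.* Suppose that a measure $\nu$ satisfies $\sum_{I_j\subset I}\nu(I_j)\le\kappa\,\nu(I)$ for all arcs. Apply this to the components of $\bigcup_{a_j>t}I_j$ and integrate in $t$. We get
$$\sum_ja_j\,\nu(I_j)\le\kappa\int\sup_j(a_j\mathbf 1_{I_j})\,d\nu.$$
Take $\nu=m$, with $a_j=\langle w\rangle_{I_j}$ if $I_j\subset I$ and $a_j=0$ otherwise. By (2.6), $\sum_{I_j\subset I}\mu(I_j)\le C\mu(I)$. So we may take $\nu=\mu$, which gives the second inequality in (3.9).

For the first, let $\phi\ge0$ have $\mu$-average $\phi_j$ on $I_j$, and let $s'$ be the conjugate exponent. Hölder's inequality and the second inequality give
$$\sum_ja_j\phi_j\,\mu(I_j)\le C\Big(\sum_ja_j^s\mu(I_j)\Big)^{1/s}\|M_\mu\phi\|_{L^{s'}(\mu)},$$
and we conclude by duality.

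The last assertion follows from Theorem A and (3.9) with $s=2$. Since $|\psi|=1$, replacing $c$ by a nearest unimodular number at most doubles $|\psi-c|$. ∎

**Theorem 3.9.** *Let $f$ have full band, and let $\Lambda_f$, counted with multiplicity, be a union of $n$ interpolating sequences. Let $0<\varepsilon<1$.*

1. *If $w\in A_{2n}$, then $\Omega_f(\varepsilon)\le C\varepsilon^{1/n}$.*
2. *If $w\in A_{p,1}$ with $p>2n$, then $\Omega_f(\varepsilon)\le C\varepsilon^{2/p}$.*

**Remark 3.10.** The constants depend only on $n$, $p$, and the interpolation and Muckenhoupt constants. Both exponents are sharp. For the first, move $n-1$ zeros of the function $K$ above onto another one and use Lemma 3.4. For the second, see Corollary 3.14.

*Proof of Theorem 3.9.* Let $0<\||f|-|g|\|_2\le\varepsilon$. We work in the disc, and put
$$u=g^+/f^+,\qquad\Psi=\Theta_gu^2-\Theta_f=\Theta_f\,(G/F-1).$$
Then $\int(|u|-1)^2d\mu\le\varepsilon^2$. The function $\Psi$ is nonzero and belongs to the Smirnov class, and $|\Psi|=||u|^2-1|$ on $\mathbb T$.

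*Step 1. A majorant for $\Psi$.* Choose $q\ge2$ with $w\in A_q$. Let $\chi(t)=\log(1+t^{2/q})$, and let $v=\chi(|\Psi|)$ on $\mathbb T$. Since $\chi$ is an increasing convex function of $\log t$, we have $\chi(|\Psi(z)|)\le P_z[v]$. Considering separately $|u|\le2$ and $|u|>2$, we see that on $\mathbb T$
$$v^q\le C\min(|\Psi|^2,|\Psi|)\le C(|u|-1)^2.$$
Put $V=(Mv)^{q/2}$. The weighted maximal theorem and (2.4) give
$$\|V\|_{L^2(\mu)}\le C\varepsilon,\qquad\min(1,|\Psi(z)|)\le C\inf_{I_a}V\quad\text{if }\rho(z,a)\le\tfrac12.\tag{3.10}$$

*Step 2. The matching.* By (2.5), $|\Theta_f(z)|\ge c_0\,\rho(z,\Lambda_f)^n$ with $0<c_0\le1$. Fix $r>0$ such that $2nr$ is smaller than $1/2$ and than the separation constants of the $n$ sequences. A connected union of $n+1$ discs of $\rho$-radius $r$ centred on $\Lambda_f$ would contain two centres from the same sequence, which is impossible. So each component $U$ of $\{\rho(\cdot,\Lambda_f)<r\}$ contains at most $n$ points of $\Lambda_f$ and has $\rho$-diameter less than $1/2$.

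Define $r_U$ by $c_0r_U^n=2\sup_U|\Psi|$, and suppose that $r_U\le r/(4n)$. On the boundary of $\{z\in U:\rho(z,\Lambda_f)<r_U\}$ we have $|\Theta_f|>|\Psi|$. By Rouché's theorem, each component of this set contains equally many zeros of $\Theta_f$ and of $\Theta_f+\Psi=\Theta_gu^2$. We match these zeros, and get $\rho_\lambda\le2nr_U\le r/2$. If $r_U>r/(4n)$, we leave the points of $\Lambda_f\cap U$ unmatched.

In both cases, (3.10) gives for $\lambda\in\Lambda_f\cap U$
$$\rho_\lambda^n\le C\min\big(1,\sup\nolimits_U|\Psi|\big)\le C\inf_{I_\lambda}V.$$
By the second inequality in (3.9), $\sum_\lambda\rho_\lambda^{2n}\mu(I_\lambda)\le C\varepsilon^2$. Let
$$\phi=\log^+|u|+\sum_{\lambda\in\Lambda_f}\rho_\lambda\mathbf 1_{I_\lambda}.$$
We have $\rho_\lambda\le1$, and $(\log^+t)^s\le C_s(t-1)^2$ for $s\ge2$. The first inequality in (3.9) therefore yields
$$\int\phi^s\,d\mu\le C_s\,\varepsilon^2\qquad\text{for every }s\ge2n.\tag{3.11}$$

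*Step 3. The relative phases.* Let $I=I_a$ be an arc. There is a point $z$ with $\rho(z,a)\le1/2$ and $\rho(z,\Lambda_f)\ge r$. Indeed, take $a$ itself, or a boundary point of the component $U$ containing $a$. At this point $|G/F-1|\le C|\Psi|$. Recall that $\operatorname{osc}_z\psi\le2$. By Lemma 3.5, (2.3), (2.4) and (3.10), every relative phase satisfies
$$\sigma(\psi,I)\le C\operatorname{osc}_z\psi\le C\big(\min(1,|\Psi(z)|)+P_z[\phi]\big)\le C\inf_I\,(V+M\phi).$$
Lemma 3.8 and (3.2) now give
$$d_H(S(f),S(g))\le C\varepsilon+C\|M\phi\|_{L^2(\mu)}.$$

*Step 4. Conclusion.* Recall that $\mu$ is a probability measure. If $w\in A_{2n}$, then by (3.11)
$$\|M\phi\|_{L^2(\mu)}\le\|M\phi\|_{L^{2n}(\mu)}\le C\|\phi\|_{L^{2n}(\mu)}\le C\varepsilon^{1/n}.$$

If $w\in A_{p,1}$, then $M\mathbf 1_E\le C(M_\mu\mathbf 1_E)^{1/p}$. As $2/p<1$, the weak type inequality for $M_\mu$ gives $\|M\mathbf 1_E\|_{L^2(\mu)}\le C\mu(E)^{1/p}$. Using (3.11) with $s=2n$ and $s=2p$, we obtain
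$$\|M\phi\|_{L^2(\mu)}\le C\int_0^\infty\mu(\phi>t)^{1/p}\,dt\le C\varepsilon^{2/p}\int_0^\infty\min\big(t^{-2n/p},t^{-2}\big)\,dt.$$
The last integral is finite because $p>2n$. ∎

### 3.5. Lipschitz stability between $S(f)$ and $S(g)$

We can now prove the main result. Fix any point $\lambda_0\in\mathbb C_+\setminus\Lambda_f$, and let $\Gamma=\Lambda_f\cup\{\lambda_0\}$.

**Theorem 3.11.** *The following are equivalent.*

(a) *There is $C$ such that $d_H(S(f),S(g))\le C\||f|-|g|\|_2$ for all $g\in PW_L$.*

(b) *There is $C_0$ such that $\operatorname{dist}(g,S(f))\le C_0\||f|-|g|\|_2$ for all $g\in PW_L$.*

(c) *The zeros of $ff^*$ are simple and lie at a positive distance from $\mathbb R$, and $(e^{i\gamma\xi})_{\gamma\in\Gamma}$ is an unconditional basis of $L^2(-L,L)$.*

(d) *The function $f$ has full band, $\Lambda_f$ is interpolating, and $(1+x^2)|f|^2\in A_2$.*

**Remark 3.12.** The function $K(z)=\sin(L(z+i))/(z+i)$ satisfies (d). So does a generic finite combination of its translates by multiples of $\pi/L$, since it is obtained from $K$ by moving finitely many zeros. These translates span a dense subspace. Hence (a) holds on a dense subset of $PW_L$.

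*Proof of Theorem 3.11.* Theorem 3.9 with $n=1$ and the bound $\Omega_f(\varepsilon)\le2+\varepsilon$ give (d) ⇒ (a). The implication (a) ⇒ (b) is trivial.

Assume (c), and let $\Phi$ be given by Theorem C. In particular $\Lambda_f$ is interpolating. An $A_2$ weight is integrable for $m$, so $\Phi/(z-\lambda_0)\in PW_L$. By completeness, the functions of $PW_L$ which vanish on $\Lambda_f$ form a space of dimension at most one. This space contains $\Phi/(z-\lambda_0)$ and all the functions $e_tB_{\Lambda_f}f^+$ with $0\le t\le\tau$. Hence $\tau=0$ and $|\Phi|=c\,|x-\lambda_0||f|$ on $\mathbb R$, which gives (d).

It remains to prove (b) ⇒ (c). By Theorem 3.6, $f$ has full band. By Lemma 3.4, the zeros of $F$ are simple and non-real.

*Step 1. A function $k\in PW_L$ which vanishes on $\overline{\Lambda_f}=\{\bar\lambda:\lambda\in\Lambda_f\}$ is a multiple of $f^+$.*

The function $Q=k/f^+$ is entire. The function $Q^*f^+=k^*/\Theta_f$ also lies in $PW_L$, because $\Theta_f$ is a Blaschke product at whose zeros $k^*$ vanishes. Considering $Q+Q^*$ and $i(Q-Q^*)$, we may assume that $Q$ is real on $\mathbb R$.

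For real $t$ let $g_t=(1+itQ)f^+$. Dominated convergence gives $\||g_t|-|f|\|_2=o(t)$. If $Q$ is not constant, then $\operatorname{Im}Q(z)\ne0$ at some $z\in\mathbb C_+$. For $t$ of the appropriate sign, $|1+itQ(z)|\ge1+c|t|$. By (3.1), this contradicts (b). So $Q$ is constant.

Note that this implies $xf\notin L^2$, since otherwise we could take $k=zf^+$.

*Step 2. Linearization at a flipped solution.* Let $r_\lambda(z)=1/(z-\bar\lambda)$ for $\lambda\in\Lambda_f$. For a finite sum $v=c_0+\sum c_\lambda r_\lambda$ and a finite set $X\subset\Lambda_f$, put
$$v_X=\sum_{\lambda\in X}c_\lambda r_\lambda,\qquad\tilde v=v-v_X+v_X^*.$$
On $\mathbb R$ we have $\tilde v=v-2i\operatorname{Im}v_X$. Write $[\phi]=\inf_{c\in\mathbb C}\|\phi-c\|_{L^2(\mu)}$. We claim that
$$[\,v-2i\operatorname{Im}v_X\,]\le C_0\|\operatorname{Re}v\|_{L^2(\mu)}.\tag{3.12}$$

Let $f_X=B_Xf^+\in S(f)$. The poles of $\tilde v$ are zeros of $f_X$, so $g_t=(1+t\tilde v)f_X\in PW_L$. As $t\to0^+$,
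$$\big\||g_t|-|f|\big\|_2=t\|\operatorname{Re}v\|_{L^2(\mu)}+O(t^2).$$
By (b), there are functions $f_X+tk_t\in S(f)$ such that
$$\|k_t-\tilde vf_X\|_2\le C_0\|\operatorname{Re}v\|_{L^2(\mu)}+O(t).$$
Along a sequence $t\to0$, the $k_t$ converge weakly and locally uniformly to some $k\in PW_L$. The identity $(f_X+tk_t)(f_X+tk_t)^*=f_Xf_X^*$ gives $kf_X^*=-k^*f_X$. Since $f_X$ and $f_X^*$ have no common zero, $k$ vanishes at the zeros of $f_X$. Step 1, applied to $k/B_X$, shows that $k$ is a multiple of $f_X$. The weak lower semicontinuity of the norm now gives (3.12).

*Step 3. Unconditionality.* From (3.12) we get $2[\operatorname{Im}v_X]\le(C_0+1)\|v\|_{L^2(\mu)}$. The same inequality for $iv$ bounds $[\operatorname{Re}v_X]$. Hence, for all finite $X$,
$$[v_X]\le(C_0+1)\|v\|_{L^2(\mu)}.\tag{3.13}$$
Put $k_{\lambda_0}=f^+$, and $k_\lambda=(r_\lambda-r_\lambda(\bar\lambda_0))f^+$ for $\lambda\in\Lambda_f$. For $\gamma,\gamma'\in\Gamma$ we have $k_\gamma(\overline{\gamma'})\ne0$ exactly when $\gamma=\gamma'$.

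Since $f^+(\bar\lambda_0)\ne0$, the norm on the hyperplane $\{k\in PW_L:k(\bar\lambda_0)=0\}$ is comparable to the distance to $\mathbb Cf^+$. So, for a finite sum $k=\sum c_\gamma k_\gamma=vf^+$ and a finite $X\subset\Lambda_f$, (3.13) gives
$$\Big\|\sum_{\lambda\in X}c_\lambda k_\lambda\Big\|_2\le C[v_X]\le C\|k\|_2.$$
Evaluation at $\bar\lambda_0$ gives $|c_{\lambda_0}|\le C\|k\|_2$. Thus $(k_\gamma)$ is an unconditional basis of its closed span.

Up to scalars, $(\widehat{k_\gamma})$ is biorthogonal to $(e^{-i\gamma\xi})_{\gamma\in\Gamma}$. The latter system is therefore minimal, and it is complete by Step 1. By Theorem B, $(\widehat{k_\gamma})$ is complete, so it is an unconditional basis of $L^2(-L,L)$. The same is then true of its dual system $(e^{-i\gamma\xi})$ and, by reflection, of $(e^{i\gamma\xi})$.

*Step 4. The zeros stay away from $\mathbb R$.* Otherwise $\eta=\operatorname{Im}\lambda\to0$ along a subsequence of $\Lambda_f$, and then $|\lambda|\to\infty$. Let
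$$v=i\big(r_\lambda-r_\lambda(0)\big)=\frac{iz}{\bar\lambda(z-\bar\lambda)},\qquad k=vf^+.$$
On the real line,
$$|\operatorname{Re}v|=\Big|\frac\eta{|x-\lambda|^2}-\frac\eta{|\lambda|^2}\Big|\le|v|\Big(\frac\eta{|x-\lambda|}+\frac\eta{|\lambda|}\Big).$$
By (2.1), it follows that $\|\operatorname{Re}v\|_{L^2(\mu)}\le(\sqrt{L\eta}+\eta/|\lambda|)\|k\|_2=o(\|k\|_2)$.

On the other hand, $|\lambda|^2|k(x)|\to|xf(x)|$ pointwise, and $xf\notin L^2$. By Fatou's lemma $|\lambda|^2\|k\|_2\to\infty$. So $k/\|k\|_2$ tends to $0$ pointwise, hence weakly, and
$$[v]^2=\|k\|_2^2-|\langle k,f^+\rangle|^2=(1-o(1))\|k\|_2^2.$$
This contradicts (3.12) with $X=\emptyset$. ∎

We end with the two applications announced in the introduction. Both use the following observation: a bounded weight lies in $A_{p,1}$ as soon as
$$m\big(\{\zeta\in I:\ w(\zeta)<t^{p-1}\sup\nolimits_Iw\}\big)\le C_1t\,m(I)\tag{3.14}$$
for all arcs $I$ and all $t>0$. Indeed, for $E\subset I$ the choice $t=m(E)/(2C_1m(I))$ gives $\mu(E)\ge\frac12m(E)\,t^{p-1}\sup_Iw\ge c\,(m(E)/m(I))^p\mu(I)$.

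**Corollary 3.13.** *If $|f|$ determines $f$ in $PW_L$ up to a constant factor, then $\omega_f(\varepsilon)\ge c\,\varepsilon^{2/3}$ for small $\varepsilon$. If $f$ is a multiple of $\sin(Lx)/x$, then $\omega_f(\varepsilon)\asymp\Omega_f(\varepsilon)\asymp\varepsilon^{2/3}$ as $\varepsilon\to0$.*

*Proof.* In the first case $\Theta_f$ is constant, so the infinitely many zeros of $f$ are real and Lemma 3.4 applies.

For the cardinal sine, $\Lambda_f$ is empty and $w(x)\asymp\operatorname{dist}(x,\frac\pi L\mathbb Z\setminus\{0\})^2$. Condition (3.14) with $p=3$ is clear for intervals of length at most $2$, on which the density of $m$ is comparable to a constant. Any other arc is, up to a countable set, a disjoint union of intervals of length between $1$ and $2$, and $\sup w\asymp1$ on each of them. So $w\in A_{3,1}$, and Theorem 3.9 applies with $n=1$. ∎

**Corollary 3.14.** *Let $\widehat f(\xi)=(L+\xi)^\alpha(L-\xi)^\beta\varphi(\xi)$ on $(-L,L)$, where $\alpha,\beta>-1/2$, $\varphi\in C^\infty([-L,L])$ and $\varphi(\pm L)\ne0$.*

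1. *There is $\theta>0$ such that $\Omega_f(\varepsilon)=O(\varepsilon^\theta)$.*
2. *Inequality (1.1) holds if and only if $\alpha=\beta<1/2$, $|\varphi(L)|\ne|\varphi(-L)|$, and the zeros of $ff^*$ are simple.*
3. *If the last two conditions hold and $\alpha=\beta>1/2$, then $\omega_f(\varepsilon)\asymp\Omega_f(\varepsilon)\asymp\varepsilon^{2/(2\alpha+1)}$ as $\varepsilon\to0$.*

*Proof.* Subtract from $\varphi$ a polynomial which agrees with it to high order at $\pm L$. The polynomial contributes a sum of Kummer functions, whose asymptotic expansion is classical [18, §13.7]. The remainder is negligible after integration by parts. Thus, as $z\to\infty$ in each of the half-planes $\pm x\ge0$,
$$f(z)=(c_1+o(1))(-iz)^{-\alpha-1}e^{-iLz}+(c_2+o(1))(iz)^{-\beta-1}e^{iLz}.\tag{3.15}$$
Here $c_1c_2\ne0$, and $c_1/c_2=\varphi(-L)/\varphi(L)$ if $\alpha=\beta$.

Let $\mathcal N(z)=|z|^{-\alpha-1}e^{Ly}+|z|^{-\beta-1}e^{-Ly}$. If $z_j\to\infty$, a subsequence of $f(z_j+z)/\mathcal N(z_j)$ converges locally uniformly to a nonzero function $ae^{-iLz}+be^{iLz}$. Such a function has only simple zeros. By Hurwitz's theorem, the large zeros of $f$ are simple and uniformly separated, and $|f(z)|\ge c\,\mathcal N(z)\delta(z)$ for large $|z|$. This implies (3.5), the finitely many multiple zeros being absorbed by the choice of $N$. Also $|x|^sf\in L^2$ for small $s$. So Theorem 3.6 gives the first assertion.

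By (3.15), the large zeros of $f$ satisfy $e^{2Ly}\sim|c_2/c_1||z|^{\alpha-\beta}$. By [21], the number of zeros in $|z|\le T$ is asymptotic to $2LT/\pi$. If $\alpha\ne\beta$, then $\operatorname{Im}\lambda\to\infty$ on $\Lambda_f$. In that case $T^{-1}\sum_{|\lambda|\le T}\operatorname{Im}\lambda\to\infty$, so $\Lambda_f$ is not interpolating. If $\alpha=\beta$ and $|c_1|=|c_2|$, the zeros approach $\mathbb R$. By Theorem 3.11, (1.1) fails in both cases, and also when $F$ has a multiple zero.

In the remaining case $f$ has no real zero, and its zeros approach a horizontal line other than $\mathbb R$. So $\Lambda_f$ is a separated sequence in a strip $c\le y\le C$, and is interpolating. Moreover $|f(x)|\asymp(1+|x|)^{-1-\alpha}$, that is, $w(\zeta)\asymp|\zeta-1|^{2\alpha}$ on $\mathbb T$. This weight is in $A_2$ exactly when $\alpha<1/2$, which proves the second assertion. For $\alpha>1/2$ it satisfies (3.14) with $p=2\alpha+1$. Theorem 3.9 and Lemma 3.4 then give the third. ∎

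**Remark 3.15.** For $\alpha=\beta$ and $\varphi(\xi)=e^{-\xi}$, the zeros of $f$ are those of a Bessel function, moved to the line $y=-1$. So the two nondegeneracy conditions of Corollary 3.14 hold, and every $\theta\in(0,1]$ is the exact exponent of some $f$. In the other cases of the corollary, such as $\alpha\ne\beta$, we do not determine the best exponent in general.
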